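# SAMPLED BUT UNEXTENDABLE: CRYPTOGRAPHIC BARRIER TO LEARNING FROM POSTERIOR DRAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Do many samples from a posterior help to find one more point of its support? We show that they can be useless exactly when one-way functions secure against circuits exist. From any such function we build a polynomial-time map from $n$ bits to $n^\epsilon$ bits such that, given any polynomial number of independent uniform preimages of a random image, no efficient algorithm finds another. With one preimage given, this is second-preimage resistance, which Rompel derived from one-way functions. Here the map is fixed before the number of preimages, which may far exceed its input length. More generally, a short, statistically hiding tag gives every Bayesian model this property. The main difficulty is that a reduction must supply draws that no efficient algorithm can produce. We overcome it by letting each input read only a small window of a public table. As consequences, we obtain a language family in which each posterior draw is worth exactly one fresh word, and planted 3-CNF formulas whose uniformly random solutions lead to no further solution.

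## 1 INTRODUCTION

*Determined but Unreachable* (Anonymous, 2027) describes a posterior through a fibre of a sampling map and shows that the difficulty of reaching this fibre can block language generation. It also allows a generator to receive polynomially many posterior draws. In its hard families the first draw ends the difficulty: the draw contains a key, and the key yields words forever. We ask what can remain hard after the fibre has been reached. Suppose that an algorithm knows the model and holds as many independent points of an exponentially large fibre as it has time to read. Can it find one more?

**Theorem 1.1** (Unextendable fibres, informal)**.** *One-way functions secure against polynomial-size circuits exist if and only if there is a polynomial-time map for which*

*(i) inputs of $n$ bits have images of at most $n/2$ bits, yet*

*(ii) given any polynomial number of independent uniform preimages of a random image, every polynomial-size circuit has negligible probability of finding another.*

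*When such functions exist, the images can have $n^\epsilon$ bits. Moreover, every posterior can be made unextendable by attaching a short tag that reveals exponentially little about the hidden description.*

**The reduction's point of view.** To use an attacker, a reduction must hand it $Q$ points of one fibre. By the very statement being proved, it cannot obtain the second point from the first. Nor can it program $Q$ arbitrary points into a key, since $Q$ may exceed the key length. It can receive the points as advice, but advice is fixed before the challenge arrives, whereas the fibre must depend on the challenge. We therefore need one short list that contains samples from exponentially many different fibres.

**How the proof goes.** Each input reads one window of a public table, and distinct windows overlap in $O(\log\lambda)$ entries. The challenge is placed in one window. A list prepared without that window can then be filtered into posterior draws that avoid it (Lemma 3.1).

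Windows specify instances of a hard problem, and a *block* consists of many solved instances. A new preimage must solve an instance that no draw has solved, recombine known solutions, or reuse a whole block. The first option inverts a one-way function (Lemma 5.3). The second is excluded by a hash whose independence does not grow with $Q$ (Lemma 5.4). The third breaks a universal one-way hash function (Lemma 5.5).

**What is new.**

- One compressing map resists every polynomial number of random preimages, under a necessary assumption (Theorem 6.1). We know of no earlier such construction even from one-way permutations or collision-resistant hashing.
- A statistically hiding tag confers this property on an arbitrary prior, samplable or not (Theorem 5.6).
- Finding a new solution of a known 3-CNF formula from *uniformly random* solutions is hard assuming only one-way functions (Corollary 6.4).

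**Related work.** The case of one given preimage is due to Naor & Yung (1989) for injective one-way functions and to Rompel (1990) in general. Our steps of repetition, input hashing, output hashing and trying every entropy value follow Rompel and Haitner et al. (2010). The windows, and the use of advice to cover their overlaps, come from Nisan & Wigderson (1994). Krajíček (2011) applies that idea to a one-way permutation in a game where preimages for other windows are supplied; this is the closest precedent for Lemma 3.1. Lemma 4.1 is the hashing argument of Impagliazzo & Levin (1990). Choosing a scale to suit the attacker is the confined guessing of Böhl et al. (2015), and our hiding step follows Halevi & Micali (1996).

De et al. (2015) prove hardness of learning from uniform satisfying assignments using unique signatures, which are not known to follow from one-way functions. Jimenez et al. (2026) obtain hardness of generation for 3-CNF formulas from one-way functions, with examples supplied by a signer. Unforgeability gives no guarantee when the examples are instead uniform among all valid signatures. Farhat (2026) studies additional solutions in the worst case, Blanc et al. (2025) bound the value of earlier solutions in a query model, and Axelrod et al. (2020) study the statistical problem of enlarging a sample.

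## 2 FIBRES AND THEIR SAMPLES

All constructions are uniform and run in polynomial time. Attackers are polynomial-size circuits, and *one-way* always refers to such attackers. The security parameter $\lambda$ ranges over sufficiently large powers of two, and logarithms are binary.

**Definition 2.1** (Extension game)**.** Let $F$ be a map on a finite set with a law $\nu$. Draw $X\sim\nu$, put $z=F(X)$, and draw $X_1,\dots,X_Q$ independently from $\nu(\cdot\mid F=z)$. An attacker receives these *draws* and wins if it outputs $x'\notin\{X_1,\dots,X_Q\}$ with $F(x')=z$. A sequence of maps and laws is *unextendable* if every attacker wins with negligible probability for every polynomial $Q\ge1$.

Each pair $(X_j,z)$ has the law of $(X,z)$. We may therefore sample any one draw from $\nu$, compute $z$ from it, and then sample the others.

**Example 2.2** (Crossover)**.** If a length-halving $F$ resists one draw, so does $(x,y)\mapsto(F(x),F(y))$. Two draws $(x_1,y_1)$ and $(x_2,y_2)$ almost always yield the new preimage $(x_1,y_2)$. Thus second-preimage resistance does not imply security even for $Q=2$.

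**Definition 2.3** (Seals)**.** A *seal* for descriptions $s\in\{0,1\}^{\ell(\lambda)}$ is a polynomial-time map $T(s,r)$, with uniform coins $r$, that has two properties.

1. For all $s,s'$, the laws of $T(s,r)$ and $T(s',r)$ are within total variation $2^{-\Omega(\lambda)}$.
2. For every sequence of laws $\mu_\lambda$ on descriptions, $T$ is unextendable when $s\sim\mu_\lambda$ independently of $r$.

We import two results.

**Fact 2.4** (Rompel, 1990; Haitner et al., 2010; with the tree composition of Naor & Yung, 1989, and Bellare & Rogaway, 1997)**.** *If one-way functions exist, there is a polynomial $k=k(\lambda)$ with the following property. For every polynomial input length there is a polynomial-time hash $H_\kappa$, with $k$-bit keys and values, such that for any target $x$ fixed in advance, an attacker given a uniform $\kappa$ finds $x'\ne x$ with $H_\kappa(x')=H_\kappa(x)$ with negligible probability.*

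**Fact 2.5** (Leftover hashing; Dodis et al., 2008)**.** *Suppose no function of $Z$ predicts the bit vector $U$ with probability above $2^{-h}$. If $E$ is an independent uniform binary matrix with $w$ rows, then $(E,Z,EU)$ is within total variation $2^{(w-h)/2}$ of $(E,Z)$ followed by $w$ independent uniform bits.*

Our reductions have an unbounded preparation phase, which precedes the challenge and leaves polynomially many bits. Fixing its best outcome turns such a reduction into a circuit.

## 3 FROM DRAWS TO ADVICE

Let $D$ be the power of two in $[\log\lambda,2\log\lambda)$ and put $L=D^2$. Then $2^D<\lambda^2$, while $2^{-L}$ is negligible.

For a polynomial $m$, let $\mathbb F$ be the smallest binary field with at least $\max(m,2^D)$ elements, and fix distinct $p_1,\dots,p_m\in\mathbb F$. A *table of width $m$* is a function $\sigma:[m]\times\mathbb F\to\{0,1\}$. Read an *index* $v\in\{0,1\}^L$ as the $D$ coefficients, of $D$ bits each, of a polynomial $P_v$ over $\mathbb F$. Its *window* is
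$$\sigma[v]=\big(\sigma(i,P_v(p_i))\big)_{i\le m}.$$
Distinct polynomials of degree below $D$ agree at fewer than $D$ points, so distinct windows share fewer than $D$ entries. Write $\sigma^{-v}$ for the table with window $v$ erased. A map $F_\sigma$ is *local*, with index map $\iota$, if $F_\sigma(x)$ depends only on $x$ and $\sigma[\iota(x)]$.

**Lemma 3.1** (Simulation)**.** *Let $F_\sigma$ be local, let $\sigma$ be uniform, and let $X\sim\nu$ be independent of it. Fix an index $v$, an integer $Q\ge0$ and $\delta\in(0,1)$. There are a set $\mathrm{Thin}_v$ of pairs $(\sigma,z)$ and a random list of $\lceil 2^{D+1}Q/\delta\rceil$ inputs, whose law depends only on $(\sigma^{-v},z)$, with the following properties.*

*(i) $\mathbb P[(\sigma,F_\sigma(X))\in\mathrm{Thin}_v,\ \iota(X)\ne v]\le\delta$.*

*(ii) Let $(\sigma,z)\notin\mathrm{Thin}_v$ have positive probability, and let $\mathcal E$ be a set of $Q$-tuples in which no entry has index $v$. Filter the list by keeping its first $Q$ entries with $F_\sigma(x)=z$. The result lies in $\mathcal E$ with at least half the probability that $Q$ posterior draws do.*

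*Proof.* Let $\Omega_z$ be the set of $x$ with $\iota(x)\ne v$ that map to $z$ under some filling of the erased window. It depends only on $(\sigma^{-v},z)$. An input with $\iota(x)\neq v$ reads fewer than $D$ erased entries, so it belongs to $\Omega_z$ for at most $2^D$ values of $z$. Hence $\sum_z\nu(\Omega_z)\le2^D$. Put
$$N(\sigma,z)=\nu\{x:\iota(x)\ne v,\ F_\sigma(x)=z\},$$
and call $(\sigma,z)$ thin if $N(\sigma,z)<\delta2^{-D}\nu(\Omega_z)$. For each $\sigma$, the sum of $N(\sigma,z)$ over thin pairs is at most $\delta$. This proves (i).

If $\nu(\Omega_z)=0$, then $\mathcal E$ has posterior probability zero and any list will do. Otherwise draw the entries independently from $\nu(\cdot\mid\Omega_z)$. Off $\mathrm{Thin}_v$, each passes the filter with probability at least $\delta2^{-D}$. By Markov's inequality for the waiting time, $Q$ entries pass with probability at least $1/2$. Given this event, they are independent with law $\nu(\cdot\mid F_\sigma=z,\ \iota\ne v)$. Conditioning on $\iota\ne v$ can only increase the probability of $\mathcal E$. □

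The list may be hard to sample, but filtering it requires only evaluations of $F_\sigma$.

## 4 WITH ONE-WAY FUNCTIONS: SEALING

Let $f$ be one-way, and without loss of generality length-preserving. Windows are uniform strings, so we first need hard instances that are uniform.

**Lemma 4.1** (Uniform instances)**.** *There are a polynomially bounded $m$, a polynomial-time $g:\{0,1\}^{m+\lambda}\to\{0,1\}^m$, and a set of inputs, called isolated, such that:*

*(i) at least a $1/(4\lambda)$ fraction of inputs are isolated;*

*(ii) every string has fewer than $2^{\lambda+2}$ isolated preimages;*

*(iii) every attacker finds an isolated preimage of a uniform string with negligible probability.*

*Proof.* An image of $f$ on $\{0,1\}^\lambda$ has *level* $l$ if its probability lies in $[2^{1-l},2^{2-l})$. Levels lie in $[2\lambda]$, and level $l$ contains at most $2^{l-1}$ images. For $l\in[2\lambda]$, a binary $2\lambda\times\lambda$ matrix $A$, $x\in\{0,1\}^\lambda$ and $\rho\in\{0,1\}^{2\lambda}$, set
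$$g(l,A,x,\rho)=\big(l,\ A,\ (Af(x))_{1:l}\,\rho_{l+1:2\lambda}\big).$$
The input is isolated if $f(x)$ has level $l$ and no other image of that level has the same first $l$ bits under $A$. The level is correct with probability $1/(2\lambda)$, and a union bound then gives isolation with probability at least $1/2$. This proves (i).

All isolated preimages of a string share $f(x)$, and their bits $\rho_{1:l}$ are free. Their number is therefore zero or lies in $[2^{\lambda+1},2^{\lambda+2})$, proving (ii).

To invert $f(x)$, choose $l,A,\rho$ uniformly and run the attacker of (iii) on $g(l,A,x,\rho)$. Each string on which the attacker succeeds gives at least $2^{\lambda+1}$ of the $2^{m+\lambda}$ inputs on which this inverts $f$. The inversion probability is thus at least twice the attacker's success probability. □

A *cell* is a triple $u=(i,v,\xi)\in[L]\times\{0,1\}^L\times\{0,1\}^{m+\lambda}$, of length $b=\log L+L+m+\lambda$. Its *scale* is $i$ and its index is $\iota(u)=v_{1:i}0^{L-i}$. For a table of width $m$, define
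$$\varphi_\sigma(u)=\big(i,\ 0^iv_{i+1:L},\ g(\xi)\oplus\sigma[\iota(u)]\big).$$
An output of scale $i$ with last field $y$ thus offers $2^i$ instances $y\oplus\sigma[\iota(u)]$, and a preimage solves one of them. Set
$$w=L+k,\qquad \eta=\frac1{8\lambda L},\qquad \Delta=20\lambda Lb^2(2w+3\lambda),\qquad t=\frac{5\Delta}{\eta},\qquad B=tb.$$
A *block* $\mathbf u\in\{0,1\}^B$ consists of $t$ cells.

**Definition 4.2** (The construction)**.** The key $K$ has independent uniform parts. It contains a table $\sigma_0$ of width $2k$ and, for each $a\in[B]$:

- tables $\sigma_{a,1},\dots,\sigma_{a,t}$ of width $m$;
- a $(t+1)$-wise independent hash $h_a:\{0,1\}^B\to\{0,1\}^a$, given by the first $a$ bits of a polynomial of degree at most $t$ over $\mathbb F_{2^B}$;
- binary matrices $C_a$ with $B-2w-2\lambda$ rows and $E_a$ with $w$ rows.

For a block $\mathbf u=(u_1,\dots,u_t)$, put
$$\Phi_a(\mathbf u)=\big(\varphi_{\sigma_{a,c}}(u_c)\big)_{c\le t},\qquad G_a(\mathbf u)=C_a\big(\Phi_a(\mathbf u),h_a(\mathbf u)\big).$$
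An input is $x=(s,v_0,\mathbf u_1,\dots,\mathbf u_B)$ with $v_0\in\{0,1\}^L$. Split $\sigma_0[v_0]$ into $k$-bit halves $(\kappa,\kappa')$, and define the $w$-bit *digest* and the output by
$$d(x)=\big(v_0,\ H_\kappa(s,\mathbf u_1,\dots,\mathbf u_B)\oplus\kappa'\big),$$
$$F_K(x)=\big(G_a(\mathbf u_a),\ E_a\mathbf u_a\oplus d(x)\big)_{a\le B}.\tag{1}$$
Finally, $T(s,r)=(K,F_K(x))$, where $r=(K,v_0,\mathbf u_1,\dots,\mathbf u_B)$.

The lengths of $r$ and $T(s,r)$ are bounded by a polynomial in $\lambda$ that does not depend on $\ell$. Since $T$ outputs $K$, its extension game is the game for $F_K$ with a public uniform key. Fix any law $\mu$ for the description $S$, and let $\nu$ be the resulting law of the input $X$.

**Lemma 4.3** (Hiding)**.** *Put $\epsilon_0=B2^{-\lambda}$. The tuple $(K,F_K(X),S,V_0)$ is within total variation $\epsilon_0$ of a tuple $(K,\widetilde Z,S,V_0)$ in which $(K,\widetilde Z)$ is independent of $(S,V_0)$ and has a law that does not depend on $\mu$.*

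*Proof.* Replace the pads $E_a\mathbf u_a$ by uniform strings one at a time. At step $a$, the side information consists of $S$, $V_0$, the other blocks, the key without $E_a$, and the pair $(G_a(\mathbf u_a),d(X))$. Everything except this pair is independent of $\mathbf u_a$, and the pair has $B-w-2\lambda$ bits. So $\mathbf u_a$ can be predicted with probability at most $2^{-w-2\lambda}$, and by Fact 2.5 the step costs at most $2^{-\lambda}$. After the last step, the output consists of the values $G_a(\mathbf u_a)$ and independent uniform strings. □

## 5 THREE WAYS TO EXTEND A FIBRE

Fix an attacker and its polynomial $Q$. Choose $i^*$ with $32\lambda Q\le2^{i^*}<64\lambda Q$; for large $\lambda$ we have $i^*\le L$. Call a cell $(i,v,\xi)$ *hard* if $i=i^*$ and $\xi$ is isolated.

We first count the cells available to an attacker that solves no new instance. For a table $\sigma$ and an output $o$ of $\varphi_\sigma$ with last field $y$, an *option* is one of the following:

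- a preimage of $o$ that is not hard;
- if $o$ has scale $i^*$, a pair $(j,l)\in[Q]\times[2^{\lambda+2}]$.

Given $Q$ cells with output $o$, the pair $(j,l)$ denotes the $j$th cell $u$ with its field $\xi$ replaced by the $l$th isolated preimage of $y\oplus\sigma[\iota(u)]$, if there is one. The number $R_\sigma(o)$ of options does not depend on those $Q$ cells.

**Lemma 5.1** (Few options)**.** *For every $\sigma$, a uniform cell $u$ and $o=\varphi_\sigma(u)$,*
$$\mathbb E\big[R_\sigma(o)/|\varphi_\sigma^{-1}(o)|\big]\le1-\eta.$$
*Consequently $\chi:=\mathbb E_{\sigma,u}\log|\varphi_\sigma^{-1}(o)|\ge\eta$.*

*Proof.* The expectation is $2^{-b}\sum_oR_\sigma(o)$. Cells that are not hard contribute at most $1-1/(4\lambda L)$. There are at most $2^{L-i^*+m}$ outputs of scale $i^*$, so pairs contribute at most
$$2^{-b}\,2^{L-i^*+m}\,Q\,2^{\lambda+2}=\frac{4Q}{L2^{i^*}}\le\frac1{8\lambda L}.$$
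Since $R_\sigma(o)\ge1$, Jensen's inequality gives $\chi\ge-\log(1-\eta)\ge\eta$. □

Put $a^*=\lfloor t\chi\rfloor-3\Delta$. Since $5\Delta\le t\chi\le B$, we have $a^*\in[B]$. The construction includes every $a$ because it cannot compute $a^*$. From now on, *the block* of an input means block $a^*$, and we omit the subscript from $\Phi,h,C,E$. Let $\mathbf u$ be the block of $X$, and put $Y=\Phi(\mathbf u)$ and $M=|\Phi^{-1}(Y)|$. Call the experiment *clean* if no other value in the image of $(\Phi,h)$ collides with $(Y,h(\mathbf u))$ under $C$.

**Lemma 5.2** (The right block)**.** *We have $\mathbb P[|\log M-t\chi|>\Delta]\le2^{-2w-3\lambda}$, and the experiment is clean except with probability $2^{1-\lambda}$.*

*Proof.* The variable $\log M$ is a sum of $t$ independent terms in $[0,b]$ with mean $\chi$. Hoeffding's inequality bounds the first probability by $2\exp(-2\Delta^2/(tb^2))=2\exp(-2w-3\lambda)$.

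At most $2^{B-t\chi+\Delta}$ values of $\Phi$ have fibres of size at least $2^{t\chi-\Delta}$. They account for at most $2^{B-2\Delta}$ values of $(\Phi,h)$. The remaining values number at most the blocks in smaller fibres, of which there are at most $2^{B-2w-3\lambda}$ in expectation. Each competing value collides under the independent matrix $C$ with probability $2^{-B+2w+2\lambda}$. A union bound finishes the proof. □

Let $x'$ be the attacker's output and $\mathbf u'$ its block. Say that $x'$ has a *fresh index* if, at some position $c$, its cell is hard, has the same output as the first draw's cell, and has an index that no draw has at position $c$.

**Lemma 5.3** (No fresh index)**.** *The attacker produces a fresh index with negligible probability.*

*Proof.* There are only $t2^{i^*}=\mathrm{poly}(\lambda)$ choices of position $c$ and index $v$. For each $\lambda$ fix the likeliest pair, and let $\beta$ be its probability. Write $\sigma=\sigma_{a^*,c}$. With the rest of the key fixed, $F_K$ is local in $\sigma$, with index $\iota(x)$ that of the $c$th cell of the block. Let $\delta$ be any inverse polynomial.

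In preparation, sample $X_1\sim\nu$ and the whole key except window $v$ of $\sigma$. Abort if $\iota(X_1)=v$. Otherwise guess uniformly the fewer than $D$ erased entries that $X_1$ reads. These choices determine $z=F_K(X_1)$ and the last field $y$ of the output of its $c$th cell. Sample the list of Lemma 3.1 for $Q-1$ draws.

On a uniform challenge $y^*\in\{0,1\}^m$, set $\sigma[v]=y^*\oplus y$, and abort if this contradicts the guess. Filter the list, run the attacker, and return the field $\xi$ of the $c$th cell of $\mathbf u'$.

Every pair $(K,X_1)$ with $\iota(X_1)\ne v$ arises without an abort with at least $2^{-D}$ times its real probability. A fresh index at $(c,v)$ requires all draws to avoid $v$, and it makes $\xi$ an isolated preimage of $y\oplus\sigma[v]=y^*$. By Lemma 3.1, the reduction succeeds with probability at least $2^{-D-1}(\beta-\delta)$. Lemma 4.1(iii) gives $\beta\le\delta+\mathrm{negl}(\lambda)$, and $\delta$ was arbitrary. □

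A *recipe* for $Y$ chooses one option at each of the $t$ positions. Applied to the drawn blocks, it produces at most one block. Although $Q$ can be much larger than $t$, each recipe consults at most $t$ draws.

**Lemma 5.4** (No recombination)**.** *The probability that the experiment is clean and some recipe produces a block $\mathbf u'$ that differs from every drawn block and has $h(\mathbf u')=h(\mathbf u)$ is at most $\mathrm{poly}(\lambda)2^{-\lambda}$.*

*Proof.* Let $\Psi(x)$ be the output (1) with the field $G_{a^*}$ replaced by the value of $\Phi$. This map does not involve $h$. In a clean experiment, the fibre of $F_K$ through $X$ equals the fibre of $(\Psi,h)$ through $X$. It therefore suffices to bound the recipe event, without cleanness, when the draws come from the latter fibre.

Condition on the key without $h$ and on $\Psi(X)$. The hash $h$ remains independent of $X$. Let $\pi$ be the conditional law of $\mathbf u$, let $R$ be the number of recipes for $Y$, and put $p=2^{-a^*}$.

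*Two bounds.* Lemma 5.1 and independence of the cells give
$$\mathbb E[R/M]\le(1-\eta)^t\le2^{-5\Delta}.$$
Given the key, $Y$, and the parts of $X$ outside the block, $\mathbf u$ is uniform on $M$ values, while $\Psi(X)$ is determined by the $2w$ bits $(d(X),E\mathbf u)$. Any predictor of $\mathbf u$ from $\Psi(X)$ is thus correct on at most $2^{2w}$ of these values. Applying this to the best predictor gives
$$\mathbb E[M\|\pi\|_\infty]\le2^{2w}.$$
By Lemma 5.2, $2^{2\Delta}\le pM\le2^{4\Delta+1}$ except with probability $2^{-\lambda}$. Two applications of Markov's inequality now show that, except with total probability $3\cdot2^{-\lambda}$,
$$Rp\le2^{\lambda+1-\Delta}\le2^{-\lambda},\qquad \|\pi\|_\infty/p\le2^{2w+\lambda-2\Delta}\le2^{-\lambda}.\tag{2}$$
Fix a conditioning that satisfies (2).

*The hash value.* Put $W_y=\pi(h^{-1}(y))$. Given $h$, the value $h(\mathbf u)=y$ has probability $W_y$, and the drawn blocks are then independent with law $\pi(\cdot\mid h=y)$. Call $y$ *light* if $W_y<(1-1/t)p$. For fixed $y$, pairwise independence gives $W_y$ mean $p$ and variance at most $p\|\pi\|_\infty$. By Chebyshev's inequality and (2), $y$ is light with probability at most $t^22^{-\lambda}$. Hence
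$$\mathbb P[h(\mathbf u)\text{ is light}]\le\sum_yp\,\mathbb P[y\text{ is light}]\le t^22^{-\lambda}.$$

*One recipe.* Fix a recipe and a set of $n$ draws, $1\le n\le t$, containing those it consults. Given $h$, the joint probability of the hash value $y$ and blocks $\mathbf b_1,\dots,\mathbf b_n$ in these draws is
$$W_y^{1-n}\prod_{j\le n}\pi(\mathbf b_j)\,\mathbf 1[h(\mathbf b_j)=y].$$
If $y$ is not light, then $W_y^{1-n}\le3p^{1-n}$. The block $\mathbf u'$ produced from the $\mathbf b_j$ does not depend on $h$. Suppose it differs from all of them and that they take $n'$ distinct values. By $(t+1)$-wise independence, these $n'+1$ blocks all hash to $y$ with probability $p^{n'+1}$. Summing over the tuples and the $1/p$ values of $y$, the recipe succeeds at a value that is not light with probability at most
$$3p\;\mathbb E_{\pi^{\otimes n}}\big[p^{\,n'-n}\big].$$
Each successive sample from $\pi$ repeats an earlier one with conditional probability at most $t\|\pi\|_\infty$, and each repetition contributes a factor $1/p$. By (2), the expectation is at most $(1+t2^{-\lambda})^t\le2$. A union bound over recipes gives $6Rp\le6\cdot2^{-\lambda}$. □

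**Lemma 5.5** (No reuse)**.** *The attacker wins with a block equal to a drawn block with negligible probability.*

*Proof.* Fix $j$, and let $\beta$ be the probability of winning with the block of $X_j$. On this event, the field $E\mathbf u\oplus d$ of (1) forces $d(x')=d(X_j)$. The two inputs then have the same field $v_0$ and read the same $(\kappa,\kappa')$. Since $x'\ne X_j$, their remaining fields form a collision of $H_\kappa$.

With the rest of the key fixed, $F_K$ is local in $\sigma_0$ with index $v_0$. Let $V$ be the index of $X_j$, and let $\delta$ be any inverse polynomial. The other draws depend on $X_j$ only through $(K,z)$, so by Lemma 4.3 one of them has index $V$ with probability at most $Q(2^{-L}+\epsilon_0)$. The same lemma puts $(K,z,V)$ within $2\epsilon_0$ of $(K,z,V')$ for an independent uniform $V'$. Averaging Lemma 3.1(i) over $V'$ gives
$$\mathbb P[(\sigma_0,z)\in\mathrm{Thin}_V]\le\delta+2^{-L}+2\epsilon_0.$$

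In preparation, sample $X_j$, the whole key except window $V$ of $\sigma_0$, and a uniform $y\in\{0,1\}^k$. Compute $z$ using the digest $(V,y)$, and sample the list of Lemma 3.1 for $Q-1$ draws. Declare the description and blocks of $X_j$ to be the target $x^*$ of Fact 2.4. On receiving $\kappa$, set
$$\sigma_0[V]=\big(\kappa,\ y\oplus H_\kappa(x^*)\big).$$
This window is uniform and independent of $X_j$ and the rest of the key, and $z=F_K(X_j)$. Filter the list and run the attacker. By Lemma 3.1(ii), this finds a collision with $x^*$ with probability at least $(\beta-\delta-\mathrm{negl}(\lambda))/2$. So $\beta$ is negligible, including for the likeliest $j$ at each $\lambda$. □

**Theorem 5.6** (Sealing)**.** *If one-way functions exist, then for every polynomial $\ell$ the map $T$ is a seal. Its coins and output have length at most $\lambda^\gamma$, for a constant $\gamma$ independent of $\ell$.*

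*Proof.* Lemma 4.3, applied to point masses, gives hiding. Suppose that the attacker wins a clean experiment. Then its block and all drawn blocks have the same value of $(\Phi,h)$. If it has no fresh index, each of its hard cells shares its index, and hence its fields $i$ and $v$, with a drawn cell at the same position. Its block is therefore produced by a recipe. That block either differs from all drawn blocks or equals one of them. Lemmas 5.2–5.5 bound every case. □

## 6 THE BARRIER

**Theorem 6.1** (Unextendable fibres)**.** *The following are equivalent:*

*(a) one-way functions exist;*

*(b) for every $\epsilon\in(0,1)$, some polynomial-time map with outputs of at most $n^\epsilon$ bits is unextendable on uniform $n$-bit inputs;*

*(c) some polynomial-time map with outputs of at most $n/2$ bits is unextendable on uniform $n$-bit inputs.*

*Proof.* For (a)⇒(b), we may take $\epsilon$ rational. Let $\lambda$ be the largest power of two with $\lambda^\gamma\le n^\epsilon$. Split the input into $(s,r)$, pad $s$ with zeros to length $\ell(\lambda)=(2\lambda)^{\lceil\gamma/\epsilon\rceil}\ge n$, and apply $T$. An attack at infinitely many $n$ gives, by choosing one such $n$ for each corresponding $\lambda$, a sequence of laws and circuits contradicting Theorem 5.6. The implication (b)⇒(c) is immediate.

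For (c)⇒(a), the map $F$ itself is one-way. An inverter that sees only $F(X_1)$ returns $X_1$ with probability at most
$$\mathbb E\big[1/|F^{-1}(F(X_1))|\big]=2^{-n}\,|F(\{0,1\}^n)|\le2^{1-n/2}.\tag{3}$$
Any other preimage wins the game with $Q=1$. □

We now return to the setting of Anonymous (2027). A *presented family* assigns to each description $s\in\{0,1\}^n$ an infinite language $L_s$ and a source with support $L_s$. Membership, enumeration and sampling are efficient given $s$, and word lengths have polynomial tail bounds. The hidden description is uniform. A generator sees independent examples and, at a polynomially bounded round, may receive posterior draws of the description. A valid word is *fresh* if it is not among the examples.

The tag used in that paper makes the examples determine the language. A seal leaves the statistical problem essentially unchanged.

**Corollary 6.2** (Every posterior can be sealed)**.** *Assume one-way functions exist, and fix a presented family and $\epsilon>0$. Extend each description $s$ to $(s,r)$ and attach $T(s,r)$ to every word, with $\lambda=n^{\Theta(1)}$ chosen so that the tag has at most $n^\epsilon$ bits. The posterior of $s$ changes by $2^{-\Omega(\lambda)}$ in expected total variation. Yet an efficient algorithm given polynomially many examples and posterior draws finds any other consistent description with negligible probability.*

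*Proof.* Condition on the untagged examples, and let $\mu$ be the posterior of $s$ given them. The coins $r$ remain uniform and independent. The first claim follows from hiding. For the second, fix the worst transcript at each length, hardwire the part that the algorithm reads, and apply Theorem 5.6 to $\mu$. □

**Corollary 6.3** (One word per draw)**.** *If one-way functions exist, a single presented family has the following properties, each up to negligible error. After one example, an unbounded generator can list $2^{n/8}$ fresh words. For every polynomial $q\ge0$, an efficient generator with $q$ posterior draws can produce $q$ distinct fresh words, and none can produce more within a polynomial horizon.*

*Proof.* Take $F$ from Theorem 6.1(c), split $s=(x,y)$ with $|x|=\lceil n/2\rceil$, and let
$$L_s=\{\langle1^n,0,F(x)\rangle\}\ \cup\ \{\langle1^n,1,x'\rangle:|x'|=|x|,\ F(x')=F(x)\}\ \cup\ \{\langle1^n,2,y,i\rangle:i\in\{0,1\}^*\}.$$
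Call these the anchor, fibre words and private words. The source emits the anchor unless $n$ fair coins are all zero. In that case it tosses another coin. On heads it tries a uniform $x'$, emitting its fibre word if valid and the anchor otherwise. On tails it emits a private word, with $i$ uniform of geometric length.

The enumeration lists the anchor, $2^n$ private words, the fibre words, and the remaining private words. Exhaustive search begins only after position $2^n$, so it takes time polynomial in the position. Membership and the length bounds are immediate.

Except with exponentially small probability, the rare branch is never taken within the horizon. The anchor's probability depends only on $F(x)$, so the draws are then uniform on $F^{-1}(F(x))\times\{0,1\}^{|y|}$. By (3), the fibre has at least $2^{n/8}$ points and the $q$ drawn points are distinct, up to negligible error. This gives both positive claims.

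A further word is either private or an undrawn fibre word. The former requires guessing $y$, which is independent of the generator's view. The latter can be recognized using $F$, and it wins the extension game or, when $q=0$, inverts $F$. □

**Corollary 6.4** (Uniform solutions)**.** *If one-way functions exist, one can sample in time $\mathrm{poly}(n)$ a 3-CNF formula together with a uniformly random satisfying assignment such that, up to negligible error, the formula has at least $2^{n/4}$ solutions, and no attacker given the formula and polynomially many independent uniform solutions finds another.*

*Proof.* With $F$ as in Theorem 6.1(c), choose a uniform $x$ and encode the condition $F(\cdot)=F(x)$ with one variable per gate. Satisfying assignments correspond bijectively to points of the fibre, efficiently in both directions. Apply (3) and unextendability. □

## 7 SCOPE AND OPEN DIRECTIONS

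The construction is uniform, but its reductions use advice. Our equivalence therefore concerns one-way functions secure against circuits, whereas that of Anonymous (2027) concerns uniform attackers. We do not know whether uniform security suffices here. The polynomials are large, and we claim only negligible success probabilities.

The draws are also chosen without the attacker's influence. A natural next question is whether some seal withstands an attacker that sees the tag and then adaptively requests posterior draws conditioned on descriptions of its choice. Lemma 3.1 does not cover this case, since a short list cannot anticipate exponentially many requests.
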